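# A Law of the Iterated Logarithm for Undetectable Attacks in Trustworthy Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In trust-based consensus, an agent uses noisy trust observations to decide whether to listen to a neighbor. We determine how many attacks a neighbor can make while being trusted, when its attack rate is unrestricted and legitimate neighbors must eventually be trusted almost surely. We consider one link whose observations have law $P$ on clean transmissions and law $Q\ne P$ on attacked ones, with independent noise and bounded $dQ/dP$. Each observation later leaks to the attacker with probability $\lambda$. We construct an attack that every such trust rule eventually accepts forever, and whose attack count $A(t)$ almost surely satisfies
$$\limsup_{t\to\infty}\frac{A(t)}{\sqrt{2t\ln\ln t}}=\frac{C(\lambda)}{\sqrt{\chi^2(Q\|P)}} .$$
We also construct a rule, which uses $P$ and $Q$ but not $\lambda$, under which no attacker does better at the times when it is trusted. The constant is explicit, with $C(0)=1$ and $C(1)=1+1/\sqrt2$.

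## I. Introduction

Physical measurements of a transmission can indicate whether it is malicious. Yemini, Nedić, Goldsmith and Gil [2] used such trust observations to reach consensus despite agents that attack at every step. Aydın, Akgün, Gil and Nedić [3] allowed independent intermittent attacks. Akgün, Aydın, Gil and Nedić [1] then allowed attack decisions that depend on the attacker's history. Their algorithm eventually trusts every legitimate neighbor. It eventually excludes every neighbor whose cumulative attack probability stays above a suitable multiple of $\sqrt{t\ln t}$. They point out that their conditions are only sufficient.

We ask for the best guarantee of the following form: *a neighbor that is trusted at a large time $t$ has attacked at most so many times.* The answer is of order $\sqrt{t\ln\ln t}$. Its constant depends on the probability $\lambda$ with which a past trust observation becomes known to the attacker:
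$$
C(\lambda)^2=1+\frac{\lambda}{2}+\frac{\sqrt\lambda}{2}\left(\sqrt{1+\lambda}+\frac{\arccos\lambda}{\sqrt{1-\lambda}}\right). \tag{1}
$$
At $\lambda=1$ the last fraction is read as its limit $\sqrt2$. The history-dependent attacks of [1] correspond to $\lambda=0$.

Our results assume fixed observation laws with bounded likelihood ratio, and attack decisions made separately for each link. Write $\sigma^2=\chi^2(Q\|P)$.

1) *Optimal Detection:* One rule that knows $P$ and $Q$ holds every trusted attacker to $(C(\lambda)/\sigma+o(1))\sqrt{2t\ln\ln t}$ attacks, simultaneously for all $\lambda$ (Theorem 1).

2) *Undetectable Attacks:* One attack policy reaches this level infinitely often, although its observations are absolutely continuous with respect to those of a legitimate neighbor (Theorem 2). With independent attack decisions, absolute continuity allows only $o(\sqrt t)$ attacks. The dependence introduced in [1] therefore changes the order of what can be hidden.

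3) *Effect on Consensus:* In the dynamics of [1], this attack prevents convergence and makes the total motion of the legitimate values reach order $\sqrt{t\ln\ln t}$ infinitely often. That order is optimal if non-attacking transmissions lie in the range of the legitimate values (Corollary 1).

The mechanism behind (1) is as follows. There are about $K=\ln t$ time scales before $t$, and an attacker can use nearly $\sqrt K$ of them unnoticed. With leaks, it starts many campaigns and abandons those that the noise fails to cover. Abandoned campaigns also leave evidence, so their number must fall as their length grows. Optimizing along this trade-off gives (1).

### A. Related Work

The trust-based analyses [1]–[4] give sufficient conditions for classification and bounds on the deviation of the consensus value. Among them, [1] permits the rarest attacks. Iterated-logarithm thresholds are classical in the monitoring of repeated games [5]. Applied here to a running sum of scores, the usual argument gives an upper bound with $2$ in place of $C(\lambda)$. Alon, Gunby, He, Shmaya and Solan [6] combine an iterated-logarithm test with a test that accumulates evidence across scales.

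The closest results on hiding come from steganography and covert communication. Ker [7] showed that an infinite stream has asymptotically smaller secure payload than a finite batch. Bash, Goeckel and Towsley [8] showed that secretly choosing one of $K$ slots gains a factor of order $\sqrt{\ln K}$; see also [9]. Our attack for $\lambda=0$ applies their idea to time scales. Covert attacks against the CuSum detector are studied in [10].

Our counting tests are sequential versions of the higher criticism of Donoho and Jin [12]. The function $\Phi$ below is a reparametrization of the sparse-mixture detection boundary of Cai, Jeng and Jin [13], which extends those of [11], [12]. Bounding Hellinger distance is also standard in that problem [14]. Those works treat a fixed mixture. The new parts here are the attack by abandoned campaigns, the converse against all causal policies, and the resulting constant (1).

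## II. Consensus Dynamics with Malicious Agents

### A. Notation

We write $r^+=\max\{r,0\}$. For $h\in\mathbb R^s$ and a vector $y$ with at least $s$ entries, $\langle h,y\rangle=\sum_{c\le s}h_cy_c$.

The squared Hellinger distance $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$ is subadditive over products. Total variation satisfies $H^2/2\le \mathrm{TV}\le H$. Kakutani's theorem [15] states that if $\mu_n\ll\mu_n'$ for all $n$, then $\bigotimes\mu_n\ll\bigotimes\mu'_n$ when $\sum_n H^2(\mu_n,\mu'_n)<\infty$, and the products are singular otherwise.

### B. Consensus with Untrustworthy Agents

The agents $\mathcal N=\mathcal L\cup\mathcal M$ are the vertices of a finite undirected graph. The legitimate agents $\mathcal L$ induce a connected subgraph. Each $i\in\mathcal L$ maintains a trusted neighborhood $\hat{\mathcal N}_i(t)$. From a fixed starting time on, it uses the update of [1]:
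$$
x_i(t+1)=x_i(t)+\frac{\sum_{j\in\hat{\mathcal N}_i(t)}\big(x_{ij}(t)-x_i(t)\big)}{\max\{|\hat{\mathcal N}_i(t)|+1,\kappa\}} . \tag{2}
$$
Here $\kappa>0$, and $x_{ij}(t)$ is the value received from $j$, which equals $x_j(t)$ if $j\in\mathcal L$. All values lie in $[-\eta,\eta]$. The self-weight and the weight of each trusted neighbor are at least $\underline w=1/\max\{|\mathcal N|,\kappa\}$.

### C. Attack and Trust Models

Fix a legitimate agent and one of its neighbors. Let $f(t)\in\{0,1\}$ indicate an attack on this link at time $t$, and put $A(t)=\sum_{k\le t}f(k)$. A legitimate neighbor has $f\equiv0$.

**Assumption 1.** The laws $P\ne Q$ on $[0,1]$ satisfy $Q\ll P$, and $dQ/dP$ is bounded. The variables $\alpha^0(t)\sim P$, $\alpha^1(t)\sim Q$ and $z(t)\sim\mathrm{Bernoulli}(\lambda)$, $t\ge0$, are all independent. The legitimate agent observes $\alpha(t)=\alpha^{f(t)}(t)$ and does not observe the leak indicator $z(t)$.

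Define $\sigma^2=\mathbb E_P(dQ/dP-1)^2$, $\psi=(dQ/dP-1)/\sigma$ and $B=\sup|\psi|$. Then
$$\mathbb E_P\psi=0,\qquad \mathbb E_P\psi^2=1,\qquad \mathbb E_Q\psi=\sigma .$$

**Definition 1.** A *trust rule* decides whether to trust the neighbor at time $t$ from $\alpha(0),\dots,\alpha(t)$ and side information independent of the link. It is *sound* if, when $f\equiv 0$, it almost surely trusts the neighbor at all large times.

The side information may include independent observations of other neighbors, as in the pairwise comparisons of [1]. Soundness is necessary for the finite classification time $T_f$ of [1].

**Definition 2.** A *$\lambda$-policy* chooses $f(t)$ as a function of an independent private seed, the leaks $(z(k),z(k)\alpha(k))_{k<t}$, and the trust decisions before time $t$.

### D. Trusted Neighborhood Learning

For an integer $q\ge1$, divide time into *cells*
$$I_{q,n}=\{t\in\mathbb N: e^{n/q}\le t<e^{(n+1)/q}\}.$$
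A *window* consists of $d=q^2$ consecutive cells $I_{q,n},\dots,I_{q,n+d-1}$. It belongs to *stage* $j$ if $qK\le n<2qK$, where $K=2^j$. The windows of a stage with $n\equiv n_0 \pmod d$ form a *track*. They are disjoint, and there are at most $K$ of them. If $I$ is the $c$-th cell of such a window, its *score* is
$$y_c=\frac{\sum_{t\in I}\psi(\alpha(t))}{\sqrt{2|I|\ln K}} .$$

A *test* is a tuple $(q,n_0,s,h,r)$. Here $n_0$ is a residue modulo $q^2$, $1\le s\le q^2$, $h\in\mathbb R^s$ is a unit vector with positive rational entries, and $r$ is rational. Enumerate all tests so that the $j$-th has $q\le j$.

Given a test and a stage, let $X_k=\mathbf 1\{\langle h,y\rangle\ge r\}$ for the $k$-th window of the track. Let $\mu_k$ be the mean of $X_k$ when $f\equiv0$, and let $\mu=\sum_k\mu_k$ be the sum over the whole track.

> **Algorithm 1** (for each link)
>
> 1. *Burst alarms.* At a time $t\in I_{q,n}$ with $n\ge q^2$, raise an alarm if $\sum_{k\in I_{q,n},\,k\le t}\psi(\alpha(k))>2B\sqrt{|I_{q,n}|\ln n}$.
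> 2. *Counting alarms.* On the windows of stage $j$, run the first $j$ tests. At the end of the $s$-th cell of the $k$-th window, raise an alarm if $\sum_{l\le k}(X_l-\mu_l)>j^2\sqrt\mu$.
> 3. *Output.* Trust the neighbor at time $t$ if and only if no alarm was raised in $[t^{1/3},t]$.

The tests continue while the neighbor is distrusted.

## III. Analysis

We first solve the deterministic problem that produces $C(\lambda)$. We then analyze Algorithm 1, construct the matching attack, and return to the dynamics (2).

### A. Preliminary Results

For $U\in[0,1]$, let
$$
\Phi(U)=\max_{0\le\theta\le1}\left[\frac{\theta}{1+\theta}-\frac{\theta U}{1+\theta\lambda}\right], \tag{3}
$$
and set $\Phi(U)=-\infty$ for $U>1$. For $U=u^2$ with $u\ge 0$, the derivative in $\theta$ has the sign of $\frac{1+\theta\lambda}{1+\theta}-u$, which is nonincreasing in $\theta$. Hence
$$
\Phi(u^2)=\begin{cases}\dfrac12-\dfrac{u^2}{1+\lambda},&0\le u\le\frac{1+\lambda}2,\\[2mm] \dfrac{(1-u)^2}{1-\lambda},&\frac{1+\lambda}2<u\le1.\end{cases} \tag{4}
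$$
On $[0,1]$, the function $\Phi$ is convex, continuously differentiable and $1$-Lipschitz. It decreases strictly from $1/2$ to $0$. For an integer $\ell\ge1$, put
$$
\Delta_g=\Phi\Big(\frac{g-1}{\ell}\Big)-\Phi\Big(\frac g\ell\Big),\qquad C_\ell^2=\sum_{g=1}^{\ell}\Big(\ell^{-1/2}+\sqrt{\lambda\Delta_g}\Big)^2 . \tag{5}
$$

**Lemma 1.** (a) $C_\ell\to C(\lambda)$ as $\ell\to\infty$.

(b) If $u,R\ge0$ and $R>\Phi(u^2)$, there is $v\ge0$ with
$$2(R-v^2)+\big(u+\sqrt{1-\lambda}\,v\big)^2>1. \tag{6}$$
Moreover, $v^2<R$ if $R>0$, and $v=0$ if $R=0$, $u=0$ or $\lambda=1$.

*Proof.* (a) We have $C_\ell^2=1+\lambda/2+2\sqrt\lambda\sum_g\sqrt{\Delta_g/\ell}$. By the mean value theorem, the last sum is a Riemann sum for
$$
\int_0^1\sqrt{-\Phi'(U)}\,dU=\frac{(1+\lambda)^{3/2}}4+\frac{2}{\sqrt{1-\lambda}}\int_{(1+\lambda)/2}^1\sqrt{u(1-u)}\,du .
$$
The second term is absent when $\lambda=1$. Substituting $u=(1+\cos\phi)/2$ shows that the last integral is $(\arccos\lambda-\lambda\sqrt{1-\lambda^2})/8$. This gives (1).

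(b) If $u>1$, take $v=0$. This covers the case $R=0$.

If $u\le(1+\lambda)/2$, take $v=\sqrt{1-\lambda}\,u/(1+\lambda)$. Then $v^2\le(1-\lambda)/4\le\Phi(u^2)<R$, and the left side of (6) is $2R+2u^2/(1+\lambda)>1$.

Otherwise take $v=(1-u)/\sqrt{1-\lambda}$. Then $v^2=\Phi(u^2)<R$, and the left side is $2(R-v^2)+1$. ∎

A *profile* is a pair $(a,b)\in[0,\infty)^d\times\mathbb R^d$. Later, $a_c$ will measure the attacks in cell $c$, and $b_c$ the leaked noise that covers them. Define
$$
u_c=(a_c-\sqrt\lambda\, b_c)^+,\qquad U_s=\sum_{c\le s}u_c^2,\qquad R_s=\sum_{c>s}(b_c^+)^2 .
$$
The profile is *admissible* if $R_s\le\Phi(U_s)$ for every $s\le d$ with $a_1+\dots+a_s>0$.

**Lemma 2.** For every admissible profile and every $\ell$, one can remove at most $\ell$ indices so that the remaining ones satisfy $\sum a_c^2\le C_\ell^2$.

*Proof.* Assume $a\ne0$, and let $s_0$ be the first index with $a_{s_0}>0$. Admissibility at $s=d$ gives $U_d\le1$. Remove $s_0$, and remove every $c$ for which the open interval $(U_{c-1},U_c)$ contains a multiple of $1/\ell$. This removes at most $\ell$ indices.

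Assign each remaining $c>s_0$ to a group $g$ with $[U_{c-1},U_c]\subseteq[(g-1)/\ell,g/\ell]$. Within a group, $\sum u_c^2\le1/\ell$. Let $S_g$ be the sum of $(b_c^+)^2$ over group $g$. Admissibility just before the first index assigned to any of the groups $g,\dots,\ell$ gives
$$\sum_{g'\ge g}S_{g'}\le\Phi\Big(\frac{g-1}\ell\Big)=\sum_{g'\ge g}\Delta_{g'} .$$
By convexity, $\Delta_g^{-1/2}$ is nondecreasing in $g$. Summation by parts therefore gives $\sum S_g\Delta_g^{-1/2}\le\sum\Delta_g^{1/2}$. By Cauchy–Schwarz, $\sum\sqrt{S_g}\le\sum\sqrt{\Delta_g}$. Since $a_c\le u_c+\sqrt\lambda\,b_c^+$, we obtain
$$\sum a_c^2\le 1+\frac\lambda2+2\sqrt{\lambda/\ell}\,\sum_g\sqrt{S_g}\le C_\ell^2 .\qquad∎$$

**Lemma 3.** Let $K\to\infty$. Let $Y_K$ be a sum of independent centered variables, each bounded by $e^{-K/3}$ in absolute value, with $\operatorname{Var}Y_K\to\tau>0$. For every fixed interval $J$ with nonempty interior,
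$$\mathbb P\big(Y_K/\sqrt{2\ln K}\in J\big)=K^{-\inf_{y\in J}y^2/\tau+o(1)} .$$
For intervals of length $e^{-K/9}$, this probability is $O(e^{-K/10})$.

*Proof.* Both statements hold for a centered Gaussian of the same variance. By the Berry–Esseen theorem, the two distribution functions differ by $O(e^{-K/3})$. ∎

The lemma holds for every such sequence, so its estimates are uniform over the windows and epochs used below.

### B. Detection Analysis

**Lemma 4.** Algorithm 1 is sound.

*Proof.* Let $f\equiv0$. By Hoeffding's maximal inequality, $I_{q,n}$ produces a burst alarm with probability at most $n^{-2}$, and $\sum_q\sum_{n\ge q^2}n^{-2}<\infty$. By Kolmogorov's maximal inequality, each of the $j$ tests of stage $j$ produces an alarm with probability at most $j^{-4}$. By Borel–Cantelli, there are finitely many alarms almost surely. ∎

Now fix $q$, a value $\lambda>0$, and a $\lambda$-policy. Write
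$$\psi(\alpha(t))=\sigma f(t)+\psi(\alpha^0(t))+f(t)\zeta(t), \tag{7}$$
where $\zeta(t)=\psi(\alpha^1(t))-\psi(\alpha^0(t))-\sigma$. Call a cell $I$ *regular* if, on each of its initial segments,
$$\Big|\sum f\zeta\Big|\le 2B^2|I|^{-1/4}\sum f+|I|^{3/8}.$$

**Lemma 5.** (a) A cell $I$ is regular with probability at least $1-2\exp(-|I|^{1/8})$.

(b) Almost surely, for all large $n$, the cell $I=I_{q,n}$ satisfies $|\sum_{I}z\psi(\alpha^0)|\le2B\sqrt{|I|\ln n}$, and every $t\in I$ without an alarm satisfies
$$\sigma\sum_{k\in I,\,k\le t}f(k)\le3B\sqrt{2|I|\ln n}.$$

*Proof.* (a) The variable $\zeta(t)$ is centered, is independent of the past and of $f(t)$, and lies in an interval of length $4B$. By Hoeffding's lemma, $\exp(\xi\sum f\zeta-2B^2\xi^2\sum f)$ is a supermartingale. Apply the maximal inequality with $\xi=\pm|I|^{-1/4}$.

(b) By Hoeffding's maximal inequality and Borel–Cantelli, for all large $n$ the partial sums of $\psi(\alpha^0)$ and of $z\psi(\alpha^0)$ in $I$ are at most $2B\sqrt{|I|\ln n}$ in absolute value. By (a), $I$ is also regular for all large $n$. At a time without a burst alarm, (7) gives
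$$(\sigma-o(1))\sum f\le4B\sqrt{|I|\ln n}+|I|^{3/8}.$$
Since $4<3\sqrt2$, the claim follows. ∎

For the $c$-th cell $I$ of a window in stage $j$, define
$$
a_c=\frac{\sigma\sum_I f}{\sqrt{2|I|\ln K}},\qquad b_c=-\frac{\sum_I z\psi(\alpha^0)}{\sqrt{2\lambda|I|\ln K}},\qquad \hat y_c=\frac{\sum_I(1-z)\psi(\alpha^0)}{\sqrt{2|I|\ln K}} .
$$
We call $(a,b)$ the profile of the window. The vector $\hat y$ is the noise that does not leak, and $y^0=\hat y-\sqrt\lambda\,b$ is the score without attacks. For regular cells and large $K$, (7) gives
$$
y_c\ge y_c^0-|I|^{-1/8},\qquad\text{and}\qquad y_c=a_c+y^0_c+o(1)\ \text{ for bounded }a_c . \tag{8}
$$

The next lemma is the main step. To complete an inadmissible profile, the attacker must attempt it so often that the attempts trigger a counting alarm.

**Lemma 6.** Every inadmissible profile $(a^*,b^*)$ has a neighborhood $O$ with the following property. Almost surely, in all large stages, every window with profile in $O$ has an alarm between time $e^K$ and its last time, inclusive.

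*Proof.* We show that the failure probabilities are summable over the stages $j$. It suffices to treat one of the $d$ tracks.

*Step 1: removing feedback from alarms.* Fix the stage. Modify the policy by feeding it trust decisions computed only from alarms raised before $e^K$. The original and modified runs agree up to and including the first alarm at a time $\ge e^K$. The failure event is therefore the same in both, and we use the modified run.

Let $\mathcal G$ be generated by the seed, all variables before time $e^K$, and all $z(t)$, $z(t)\alpha^0(t)$ and $\alpha^1(t)$. By induction on time, all attack decisions are $\mathcal G$-measurable, and so are all profiles. Given $\mathcal G$, the variables $\alpha^0(t)$ with $t\ge e^K$ and $z(t)=0$ are independent with law $P$.

*Step 2: choosing a test.* Take an index $s$ at which $(a^*,b^*)$ violates admissibility. Put $u=\sqrt{U_s}$ and $R=R_s$, and take $v$ from Lemma 1(b). Choose a positive rational unit vector $h\in\mathbb R^s$ such that
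$$r_0=\langle h,a^*-\sqrt\lambda\,b^*\rangle+\sqrt{1-\lambda}\,v$$
satisfies $2(R-v^2)+(r_0^+)^2>1$. If $u>0$, any $h$ close enough to $(u_1,\dots,u_s)/u$ works. If $u=0$, then $v=0$ and every $h$ works.

Since $\langle h,a^*\rangle>0$, we can choose a rational $r$ slightly below $r_0$, and then $\epsilon,\gamma>0$, with
$$
r_0-\langle h,a^*\rangle+3\epsilon<r<r_0-3\epsilon,\qquad R-v^2-3\gamma>\frac{1-(r^+)^2}{2}. \tag{9}
$$
If $R>0$, we also require $R-v^2>3\gamma$. The test with these parameters is run in all large stages. Lemma 3 gives $\mu\le K^{1-(r^+)^2+o(1)}$, so for large $K$,
$$2j^2\sqrt\mu\le K^{R-v^2-3\gamma}. \tag{10}$$

Let $O$ be a bounded open box around $(a^*,b^*)$, small enough that two conditions hold:

- On $O$, both $\langle h,a-\sqrt\lambda\,b\rangle$ and $\langle h,\sqrt\lambda\,b\rangle$ stay within $\epsilon$ of their values at $(a^*,b^*)$.
- The variables $(b_c)_{c>s}$ of a window lie in the corresponding sides of $O$ with probability at most $K^{-R+\gamma/2}$ for large $K$. This is possible by Lemma 3.

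Call a window a *candidate* if $(a_c,b_c)_{c\le s}$ lie in the corresponding sides of $O$. Put $M=\lceil K^{R-\gamma}\rceil$.

*Step 3: early candidates do not finish in $O$.* Whether a window is among the first $M-1$ candidates is determined at the end of its $s$-th cell. Its variables $(b_c)_{c>s}$ are independent of that history. Hence the probability that one of these candidates has profile in $O$ is at most
$$(M-1)K^{-R+\gamma/2}\le K^{-\gamma/2}.$$
It remains to show that the $M$-th candidate, if it exists, triggers an alarm outside events of summable probability.

*Step 4: attacks cannot lower the count.* Let $X_k^0=\mathbf 1\{\langle h,y^0\rangle\ge r\}$ for the $k$-th window. These variables are independent with means $\mu_k$. Outside events of summable probability, the following hold throughout the track:

- All cells are regular, by Lemma 5(a).
- The fraction of leaked times in each cell is within $e^{-K/4}$ of $\lambda$, by Hoeffding's inequality.
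- No window has $\langle h,y^0\rangle\in[r,r+e^{-K/9}]$, by Lemma 3.
- $\sum_{l\le k}(X_l^0-\mu_l)\ge-j^2\sqrt\mu$ for all $k$, by Kolmogorov's inequality.

Since $h$ is positive, the first and third properties and (8) give $X_k\ge X_k^0$ for every window.

*Step 5: candidates raise the count.* Call a candidate *exposed* if $|\langle h,\hat y\rangle-\sqrt{1-\lambda}\,v|<\epsilon$. By (8) and (9), an exposed candidate satisfies
$$\langle h,y\rangle\ge r_0-2\epsilon-o(1)>r,\qquad \langle h,y^0\rangle\le r_0-\langle h,a^*\rangle+2\epsilon<r .$$
It therefore has $X_k-X_k^0=1$.

Condition on $\mathcal G$, on the $\mathcal G$-measurable event that there are at least $M$ candidates and the leaked fractions are as in Step 4. The first $M$ candidates are then exposed independently.

If $R>0$, each is exposed with probability at least $K^{-v^2-\gamma}$. For $\lambda<1$ this is Lemma 3 with $\tau=1-\lambda$. For $\lambda=1$ it holds because $\hat y=0$ and $v=0$. By Chebyshev's inequality, at least $\frac12K^{R-v^2-2\gamma}$ candidates are exposed, except with probability at most $4K^{-\gamma}$.

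If $R=0$, then $v=0$ and $M=1$. By Hoeffding's inequality, this candidate is exposed except with probability at most $2K^{-\epsilon^2/B^2}$.

In both cases, (10) shows that more than $2j^2\sqrt\mu$ of the first $M$ candidates are exposed. Together with Step 4, this gives $\sum_{l\le k}(X_l-\mu_l)>j^2\sqrt\mu$ at the $M$-th candidate, so an alarm is raised. All exceptional probabilities are summable because $K=2^j$. ∎

**Theorem 1.** Suppose Assumption 1 holds. Algorithm 1 is sound. For every $\lambda\in[0,1]$ and every $\lambda$-policy, almost surely
$$\limsup_{t\to\infty}\ \mathbf 1\{\text{the neighbor is trusted at }t\}\,\frac{A(t)}{\sqrt{2t\ln\ln t}}\le\frac{C(\lambda)}{\sigma}.$$

*Proof.* Soundness is Lemma 4. A $0$-policy is also a $\lambda$-policy that ignores its leaks, and $C$ is continuous. We may therefore assume $\lambda>0$.

Fix $\ell$ and $q$. For integers $c\le d+1$, put $\omega_c=\big((1-e^{-1/q})e^{(c-d)/q}\big)^{1/2}$. Then $\sum_{c=1}^d\omega_c^2\le1$, and $\omega_c\le q^{-1/2}$ for $c\le d$. Let
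$$\mathcal C=[0,4B]^d\times[-2B/\sqrt\lambda,\,2B/\sqrt\lambda]^d .$$
By Lemma 2 and Cauchy–Schwarz, admissible profiles in $\mathcal C$ satisfy $\sum_{c=1}^d\omega_ca_c\le C_\ell+4B\ell/\sqrt q$. Thus the compact set
$$\mathcal C'=\Big\{(a,b)\in\mathcal C:\ \sum_{c=1}^d\omega_ca_c\ge C_\ell+5B\ell/\sqrt q\Big\}$$
is covered by finitely many neighborhoods from Lemma 6.

Let $t\in I_{q,n+d}$ be a large trusted time, and consider the window that starts with $I_{q,n}$. Its stage satisfies $t\le e^{2K+q}\le e^{3K}$, so there is no alarm in $[e^K,t]$. Also $\ln K\sim\ln n\sim\ln\ln t$. By Lemmas 5(b) and 6, the profile of this window lies in $\mathcal C\setminus\mathcal C'$.

Lemma 5(b) also bounds the attacks in the current cell and in the earlier cells contained in $[t^{1/3},t]$. For all these cells, $|I_{q,n+c-1}|\le(1+o(1))\,\omega_c^2\,t$ uniformly. Only $O(t^{1/3})$ times precede them. Therefore
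$$
\frac{\sigma A(t)}{\sqrt{2t\ln\ln t}}\le C_\ell+\frac{5B\ell}{\sqrt q}+4B\Big(\omega_{d+1}+\sum_{c\le0}\omega_c\Big)+o(1).
$$
Since $d=q^2$, the bracket is $O(q^{-1/2}+\sqrt q\,e^{-q/2})$. Let $q\to\infty$ and then $\ell\to\infty$, and apply Lemma 1(a). ∎

### C. Undetectable Attacks

We first construct an attack on a finite interval of time.

**Lemma 7.** Let $\lambda\in[0,1]$ and $\epsilon>0$. There are arbitrarily late finite intervals, each with a $\lambda$-policy that uses only fresh coins and leaks from that interval, such that:

(a) the observations in the interval are within total variation $\epsilon$ of independent samples from $P$;

(b) with probability at least $1-\epsilon$, some $t$ in the interval has $\sigma A(t)\ge(1-\epsilon)C(\lambda)\sqrt{2t\ln\ln t}$.

*Proof.* *Parameters.* Fix $\rho\in(0,1)$ and put $\gamma=(1-\rho^2)\Phi(\rho^2)/3$. Fix integers $d\ge4/\gamma$ and $D\ge3$. Using (5) with $\ell=d$, set
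$$\bar u=\rho/\sqrt d,\qquad b_c=\rho\sqrt{\Delta_c}\;\mathbf 1\{\lambda>0\},\qquad a_c=\bar u+\sqrt\lambda\,b_c .$$
Then $\|a\|_2=\rho C_d$ and $a_c^2\le4/d\le\gamma$. This profile has $U_s=\rho^2s/d$ and $R_s\le\rho^2\Phi(s/d)\le\rho^2\Phi(U_s)$. Consequently,
$$R_s\le\Phi(U_s)-3\gamma\qquad(0\le s\le d). \tag{11}$$

*The policy.* For large $K$, use the $K$ epochs $[D^{K+k},D^{K+k+1})$, $0\le k<K$. Split each epoch into consecutive segments $I_1,\dots,I_d$ whose lengths $n_c$ are proportional to $a_c^2$, up to rounding. Put $\nu_c=\sqrt{2\ln K/n_c}$.

Independently in each epoch, start a campaign with probability $\pi_K=K^{R_0-1+\gamma}$. While the campaign is active in $I_c$, attack independently at each time with probability $a_c\nu_c/\sigma$. Each observation then has density $1+a_c\nu_c\psi$ with respect to $P$. Continue to the next segment if and only if
$$
Z_c:=\frac{\sum_{t\in I_c}z(t)\psi(\alpha(t))}{\sqrt{2n_c\ln K}}\le\tau_c:=\lambda a_c-\sqrt\lambda\,b_c . \tag{12}
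$$
Make no attacks outside active campaigns.

*Proof of (b).* In an active segment, $\mathbb EZ_c=\lambda a_c$. By Lemma 3, (12) has probability $K^{-b_c^2+o(1)}$ when $\lambda>0$, and it always holds when $\lambda=0$. Each epoch thus contains a complete campaign with probability at least $K^{-1+\gamma-o(1)}$. With probability tending to one, some epoch does.

Draw the attack coins of all epochs in advance. The expected number of heads in each epoch is exponentially large in $K$. By Chebyshev's inequality, with probability tending to one all $K$ counts are $1+o(1)$ times their means. At the last time $t$ of a complete campaign, therefore,
$$
\sigma A(t)\ge(1-o(1))\sum_ca_c\sqrt{2n_c\ln K}=\Big(\rho\,C_d\sqrt{1-1/D}-o(1)\Big)\sqrt{2t\ln\ln t}.
$$
Taking $\rho$ close to $1$ and then $d,D$ large proves (b).

*Proof of (a).* With respect to independent samples from $P$, the observations of one epoch have density $1-\pi_K+\sum_{s=0}^{d-1}g_s$. Here $g_s$ is the contribution of campaigns whose last active segment is $I_{s+1}$. Such campaigns satisfy (12) for all $c\le s$.

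For $\xi_c\ge0$, the indicator of (12) is at most $K^{2\xi_c(\tau_c-Z_c)}$. Set $\xi_{s+1}=0$ and average over the leak indicators to obtain
$$
g_s\le\pi_K\prod_{c\le s+1}\Big[K^{2\xi_c\tau_c}\prod_{t\in I_c}\big(1+a_c\nu_c\psi(\alpha(t))\big)\big(1-\lambda+\lambda e^{-\xi_c\nu_c\psi(\alpha(t))}\big)\Big].
$$
The logarithm of the factor for one time is
$$(a_c-\lambda\xi_c)\nu_c\psi+\tfrac12\big(\lambda(1-\lambda)\xi_c^2-a_c^2\big)\nu_c^2\psi^2+O(\nu_c^3).$$
Let $\theta$ attain the maximum in (3) at $U=U_s$. We have $n_c\nu_c^2/2=\ln K$ and $n_c\nu_c^3\to0$. Independence under $P$ now gives
$$\mathbb E_P\,g_s^{1+\theta}\le\Big(\pi_K\,K^{\sum_{c\le s+1}E_c+o(1)}\Big)^{1+\theta},$$
where
$$
\begin{aligned}
E_c&=(1+\theta)(a_c-\lambda\xi_c)^2+\lambda(1-\lambda)\xi_c^2-a_c^2+2\xi_c\tau_c\\
&=\theta(a_c-\lambda\xi_c)^2+(\sqrt\lambda\,\xi_c-b_c)^2-b_c^2 .
\end{aligned}
$$
For $c\le s$, choose $\xi_c=b_c/\sqrt\lambda+\theta\bar u/(1+\theta\lambda)$ if $\lambda>0$, and $\xi_c=0$ if $\lambda=0$. In both cases $E_c=\theta\bar u^2/(1+\theta\lambda)-b_c^2$. Also $E_{s+1}=\theta a_{s+1}^2\le\gamma$. By (3) and (11),
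$$
\log_K\pi_K+\sum_{c\le s+1}E_c\le R_s-1+2\gamma+\frac{\theta U_s}{1+\theta\lambda}\le-\frac1{1+\theta}-\gamma .
$$
Hence $\mathbb E_P\min\{g_s,g_s^2\}\le\mathbb E_P\,g_s^{1+\theta}=o(1/K)$. Taking $s=0$ in (11) also gives $\pi_K^2=o(1/K)$.

For $x\ge-1$ we have $(\sqrt{1+x}-1)^2\le\min\{|x|,x^2\}$. The squared Hellinger distance for one epoch is therefore at most
$$(d+1)^2\Big(\pi_K^2+\sum_s\mathbb E_P\min\{g_s,g_s^2\}\Big)=o(1/K),$$
uniformly over epochs. The $K$ epochs are independent, so subadditivity proves (a). ∎

**Theorem 2.** Suppose Assumption 1 holds. For every $\lambda\in[0,1]$ and $\delta\in(0,1)$, there is a $\lambda$-policy, which ignores trust decisions, with the following properties.

(a) The law of $(\alpha(t))_{t\ge0}$ is absolutely continuous with respect to $P^{\otimes\infty}$ and within total variation $\delta$ of it.

(b) Every sound rule almost surely trusts the attacker at all large times.

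(c) Almost surely, $\displaystyle\limsup_{t\to\infty}A(t)/\sqrt{2t\ln\ln t}=C(\lambda)/\sigma$.

*Proof.* Apply Lemma 7 with $\epsilon_n=\delta2^{-n}$, $n\ge1$, on successive disjoint intervals, and make no other attacks. The observation law is a product over these intervals and the remaining times. Each factor is absolutely continuous with respect to its legitimate counterpart, and their total variation distances sum to at most $\delta$. This and Kakutani's theorem give (a).

Absolute continuity persists when independent side information is added. The event of being distrusted infinitely often thus remains null, which gives (b).

Borel–Cantelli and Lemma 7(b) give the lower bound in (c). The upper bound follows from (b) and Theorem 1. ∎

**Remark 1.** For $\lambda=0$, the sequence $f$ constructed above is independent of the trust noise. It is thus specified by the probabilities $\mathbb P(f(t)=1\mid f(0),\dots,f(t-1))$, as in [1].

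Its dependence over time is essential. Suppose instead that the $f(t)$ are independent private coins with means $p_t$. The one-step squared Hellinger distance is of order $p_t^2$, so absolute continuity forces $\sum p_t^2<\infty$. Then $\sum_{k\le t}p_k=o(\sqrt t)$ and $\sum_{k\ge1} p_k/k<\infty$. By Kolmogorov's strong law, $A(t)=o(\sqrt t)$ almost surely (compare [7]).

**Remark 2.** By Theorem 1, classification on a link is eventually correct whenever $\liminf A(t)/\sqrt{2t\ln\ln t}>C(\lambda)/\sigma$. Theorem 2 shows that the bound at trusted times is optimal, using an attacker that reaches it only at sparse times. It does not identify the least *sustained* rate that can be detected. For example, a known independent schedule with $\sum p_t^2=\infty$ already has a singular observation law.

### D. Convergence of the Consensus Process

Let $V(t)=\sum_{k\le t}\max_{i\in\mathcal L}|x_i(k+1)-x_i(k)|$ be the total motion under (2).

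**Corollary 1.** Suppose Assumption 1 holds independently on all directed links, and attack decisions are made separately for each link.

(a) Suppose $m$ is the only malicious agent, and a legitimate neighbor $i$ judges it by a sound rule. Whatever it sends when not attacking, $m$ can ensure that, almost surely, $x_i(t)$ does not converge and
$$\limsup_{t\to\infty}\frac{V(t)}{\sqrt{2t\ln\ln t}}\ge\frac{\eta\,\underline w\,C(\lambda)}{\sigma}.$$

(b) Suppose all legitimate agents use Algorithm 1, and every non-attacking transmission lies between the current minimum and maximum of the legitimate values. Then, for all $\lambda$-policies, $V(t)=O(\sqrt{t\ln\ln t})$ almost surely.

*Proof.* (a) Let $m$ use the policy of Theorem 2 on its link to $i$. At each attack, it sends $\pm\eta$ with a fresh fair sign. Eventually every attack receives weight at least $\underline w$. Condition on the past, the current weights and the other current inputs. Then $|x_i(t+1)-x_i(t)|$ has mean at least $\eta\underline w$ at each such attack. The strong law for bounded martingale differences, applied along the attack times, shows that the running average of these increments has lower limit at least $\eta\underline w$. Both claims follow.

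(b) Theorem 1 applies on each link, since the randomness of the other links can be included in the seed. Hence only $O(\sqrt{t\ln\ln t})$ steps up to $t$ contain an attack by a trusted neighbor. Each contributes at most $2\eta$ to $V$.

After a finite time, all legitimate links are trusted. In every later step without a trusted attack, the range of the legitimate values does not grow, and no value moves by more than its length. Let $n=|\mathcal L|$. Over $n$ consecutive such steps, the agent that initially holds the maximum reaches every legitimate agent with weight at least $\underline w^{\,n}$. The length of the range is therefore multiplied by at most $1-\underline w^{\,n}$. Each maximal run of these steps thus contributes at most $2\eta n\underline w^{-n}$ to $V$. ∎

## IV. Numerical Illustration

The table evaluates (1). Its last row uses binary observations with means $0.7$ and $0.3$, for which $\sigma^2=16/21$.

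| $\lambda$ | 0 | 0.01 | 0.1 | 0.5 | 1 |
|---|---|---|---|---|---|
| $C(\lambda)$ | 1 | 1.065 | 1.209 | 1.485 | 1.707 |
| $C(\lambda)/\sigma$ | 1.146 | 1.220 | 1.385 | 1.702 | 1.956 |

Small leaks have a disproportionate effect, since $C(\lambda)=1+\frac{2+\pi}{8}\sqrt\lambda+O(\lambda)$.

The experiments in [1] use the same two means, but with uniform laws on different supports. There a single observation can reveal an attack, and Assumption 1 does not hold. The binary laws above satisfy the trust assumptions of [1] as well as ours.

## V. Conclusion

On a link with bounded likelihood ratio, the best almost-sure bound that a sound rule can impose on the attacks of a trusted neighbor is $(C(\lambda)/\sigma+o(1))\sqrt{2t\ln\ln t}$. A single publicly known policy attains it against all sound rules. A single rule that knows the two observation laws enforces it for all leak probabilities. The rule is designed for this asymptotic statement, and we make no claim about its performance over short horizons. We leave open the exact constant when the laws are unknown, or when several agents pool observations of the same attacks.
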